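# The Phase of One Oscillator Determines All Mutual Interactions in a Kuramoto Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating how oscillators interact is a basic step toward understanding how they synchronize. Operator-theoretic methods for this task use the phases of all the oscillators. In this paper, we ask whether the phase of one oscillator is enough. For linear models of the interactions, it is not. We prove that it is enough for the phase model with symmetric sinusoidal coupling. Given any connected weighted network and any inequivalent network of at most the same size, almost every trajectory of the first produces, at a single node, a signal that the second cannot produce. For almost all weights on any connected graph, one such signal excludes all these competitors at once. The signal determines the graph, the weights, the frequencies, and the hidden phases, even when the oscillators are identical and synchronize. The proof classifies the generic algebraic singularities of the model in complex time. There is exactly one for each oriented edge, and each is visible from every node.

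## 1 Introduction

Synchronization arises from interactions that usually cannot be measured directly. Phase reduction describes these interactions by phase coupling functions (Kuramoto, 1984; Nakao, 2016), and estimating such functions from time series is a central problem of nonlinear science. A synchronized state says little about the coupling, so the useful data come from transients (Pikovsky, 2018).

Hashimoto et al. (2022) approached this problem with the Koopman operator. They apply an eigenfunction $u$ of the isolated oscillator to each of $N$ oscillators. They then estimate the mutual interactions from a multiparameter eigenvalue problem for the observable $[u(x_1),\dots,u(x_N)]$. Their data consist of one synchronizing transient, for example the body temperatures of five cohabiting mice. Since the interactions are mutual, every oscillator affects the component $u(x_1)$. Would the record of one mouse have determined the interactions of all five?

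Existing results give partial information. For analytic systems that are linear in their parameters and fully observed, Boullé et al. (2026) proved that either almost every experiment identifies the parameters or none does. With hidden nodes, repeated experiments can reveal the size of the network (Haehne et al., 2019), subject to an observability condition (Porfiri, 2020). Fluctuations reveal the couplings and distances between the observed nodes (Tyloo et al., 2021). Estimation from one node has been explored for small networks (Autariello et al., 2013). Observability from one node holds for generic vector fields on strongly connected graphs (Joly, 2012), but this does not cover a prescribed coupling function or an unknown network. In the other direction, Gill and Li (2025) construct Kuramoto networks that certain partial measurements fail to distinguish. We know of no earlier theorem that recovers an arbitrary Kuramoto network from one node.

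In this paper, we prove such a theorem. It requires no input, no noise, and no repeated experiment. The graph may have symmetries, and its Laplacian may have multiple eigenvalues. Table 1 compares the result with earlier ones.

We continue the observed phase to complex time and study its singularities. Fefferman (1994) used this idea to recover a generic feedforward neural network from its output. Our signal has no explicit formula, so we work with the field of functions generated by its derivatives, as in algebraic observability theory (Diop and Fliess, 1991). The key fact is that the interaction energy of the model is proportional to the divergence of its vector field.

We make the following contributions:

- We show that every connected network is generically locally observable from every node.
- We show that the phase of this node determines the network and all the hidden phases, up to the obvious symmetries.
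- We classify the generic algebraic singularities of the model on an arbitrary weighted graph.

**Table 1.** Observations and what they determine.

| Observation | Determined |
|---|---|
| All nodes, one trajectory (Boullé et al.) | The parameters, if some experiment determines them |
| Some nodes, many trajectories (Haehne et al.; Porfiri) | The size, given observability |
| Some nodes, ambient noise (Tyloo et al.) | Couplings and distances among those nodes |
| **One node, one trajectory (this paper)** | **The whole network and its state** |

## 2 Preliminaries

We fix notation for the phase model and its Koopman operator.

### 2.1 Phase model of mutually interacting oscillators

A *network* $\mathcal N=(N,a,\omega)$ consists of frequencies $\omega\in\mathbb R^N$ and a real symmetric $N\times N$ matrix $a$ with zero diagonal. We always assume that the graph with edges $\{i,k\}$, $a_{i,k}\ne0$, is connected. The phase model is

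$$
\frac{d\theta_i}{dt}=\omega_i+\sum_{k=1}^N a_{i,k}\sin(\theta_k-\theta_i),\qquad i=1,\dots,N. \tag{1}
$$

This describes mutual interactions through an odd coupling function with one Fourier component. Identical oscillators correspond to $\omega_1=\dots=\omega_N$. We put $z_i=\mathrm e^{\sqrt{-1}\theta_i}$, which is the value of the normalized eigenfunction $u$ at oscillator $i$. The *signal* of a solution is $z_1(t)$. It is analytic, so any time interval determines it.

Relabeling the hidden oscillators does not change the signal. Neither does shifting a hidden phase by $\pi$ while reversing the signs of its couplings. An *equivalence* from $\mathcal N$ to $\mathcal N'$ is a map $z_i'=\epsilon_i z_{\sigma(i)}$, where $\sigma$ is a permutation with $\sigma(1)=1$, $\epsilon_i=\pm1$, $\epsilon_1=1$, and

$$
N'=N,\qquad a'_{i,k}=\epsilon_i\epsilon_k a_{\sigma(i),\sigma(k)},\qquad \omega'_i=\omega_{\sigma(i)}.
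$$

If both networks have nonnegative weights, an equivalence is just a relabeling.

### 2.2 Koopman operator

The Koopman operator $K^t$ composes an observable with the flow of (1). Its generator $X$ preserves Laurent polynomials in $z$, so it is a vector field on $\mathbb T=(\mathbb C^*)^N$.

Let $\mathcal E=\{\mathbf e_i-\mathbf e_k: a_{i,k}\neq0\}\subset\mathbb Z^N$ be the set of oriented edges. Its convex hull is the adjacency polytope used to count equilibria (see Chen et al., 2022). For $e=\mathbf e_i-\mathbf e_k$, put $U_e=-\frac12a_{i,k}z_i/z_k$. The *energy* is

$$
U=\sum_{e\in\mathcal E}U_e=-\sum_{i<k}a_{i,k}\cos(\theta_i-\theta_k).
$$

Let $\nu=\sqrt{-1}\,\omega$ and $\nabla=(z_i\,\partial/\partial z_i)_i$, and let $\langle\cdot,\cdot\rangle$ be the standard bilinear form. Then

$$
Xz_i=p_iz_i,\qquad p=\nu+\nabla U=\nu+\sum_{e\in\mathcal E}U_e\,e. \tag{2}
$$

Since $|e|^2=2$ for every edge, the volume form $\Omega=\bigwedge_i dz_i/z_i$ has Lie derivative

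$$
\mathcal L_X\Omega=2U\,\Omega. \tag{3}
$$

We write $L=\mathbb C(z_1,\dots,z_N)$ and $L_1=\mathbb C(z_1,Xz_1,X^2z_1,\dots)\subseteq L$. Thus $L_1$ is generated by the Taylor coefficients of $K^tz_1$. Primes denote the same objects for a second network.

## 3 Identification of phase models from one oscillator

We first recover the hidden phases of a known network, and then the network itself. All proofs are in Appendix B.

### 3.1 Identification of the hidden phases

**Theorem 1.** *For every network, $L$ is a finite extension of $L_1$. Equivalently, the map $(z_1,Xz_1,\dots,X^{N-1}z_1):\mathbb T\to\mathbb C^N$ is generically finite-to-one.*

### 3.2 Identification of the phase coupling functions

The following theorem is our main result.

**Theorem 2.** *Let $\mathcal N$ and $\mathcal N'$ be networks with $N'\le N$. There is a nonzero trigonometric polynomial $Q$ with the following property. If a solution $\theta$ of $\mathcal N$ with $Q(\theta(0))\neq0$ has the same signal as some solution $\theta'$ of $\mathcal N'$, then there is an equivalence from $\mathcal N$ to $\mathcal N'$ that carries $\theta$ to $\theta'$.*

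Nothing is assumed about $\theta'(0)$, and neither network needs to be generic. The case $\mathcal N'=\mathcal N$ shows that the signal determines a generic state up to the symmetries of the network. The number of oscillators can also be unknown.

**Corollary 3.** *Let $\mathfrak F$ be a countable family of networks of arbitrary sizes, such as all networks with rational weights and frequencies. There is a single map defined on signals that, for every $\mathcal N\in\mathfrak F$ and almost every initial state, returns $\mathcal N$ and that state up to equivalence.*

The polynomial $Q$ may depend on $\mathcal N'$. A condition on the true trajectory removes this dependence. We call a solution *free* if the $N-1$ functions $z_k(t)/z_1(t)$, $k\ge2$, are algebraically independent over $\mathbb C$.

**Theorem 4.** *Let $\theta$ be a free solution of $\mathcal N$. Every solution of every network with at most $N$ oscillators that has the same signal is the image of $\theta$ under an equivalence.*

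**Proposition 5.** *Almost every solution is free in each of the following cases.*

1. *The oscillators are identical, the weights are nonnegative, and the nonzero Laplacian eigenvalues, listed with multiplicity, are linearly independent over $\mathbb Q$.*
2. *The connected graph and the frequencies are arbitrary, and the edge weights lie outside a null set.*
3. *The weights are arbitrary, and the frequencies lie outside a null set.*

### 3.3 Sampled data

Finitely many exact samples are enough. The dimension count behind the next statement is that of Sontag (2002).

**Proposition 6.** *Fix a solution of $\mathcal N$, and let $r=N(N+3)/2$. For almost every $(t_0,\dots,t_r)\in\mathbb R^{r+1}$, any signal of a network with at most $N$ oscillators that agrees with the given signal at these times agrees with it at all times.*

## 4 Singularity analysis of the phase model

A family of algebraic singularities that is met by an open set of complex trajectories is described by a divisor. Let $F$ be a finite extension of $L$. A *divisor* of $F$ is an irreducible hypersurface $\{s=0\}$ on a smooth variety with function field $F$. We identify it with its pole order, written $\deg$, up to a positive factor. The symbols $O(1)$ and $o(1)$ mean degree $\le0$ and degree $<0$, respectively.

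A divisor is *transversal* if, near a general point, there are analytic coordinates $(s,y)$ and an integer $r\geq1$ such that $X=\partial/\partial t$ in the variables $t=s^r$ and $y$. Here $t$ is the time since the trajectory crossed the divisor. We then normalize $\deg t=-1$, so that

$$
Xf/f=-(\deg f+o(1))/t\qquad(f\in F^*). \tag{4}
$$

For $e=\mathbf e_i-\mathbf e_k\in\mathcal E$, take $z_k$, $\zeta=z_iz_k$, and $z_l$ $(l\ne i,k)$ as coordinates, and let $D_e$ be the divisor $\{z_k=0\}$ of $L$. On $D_e$, one end of the edge goes to infinity and the other goes to zero.

**Lemma 7.**

1. *Each $D_e$ is transversal, with $r=2$.*
2. *A transversal divisor of $F$ with $\deg z\ne0$ lies over some $D_e$. On it, $\deg z=e/2$ and $U=-(\frac12+o(1))/t$.*
3. *On each $D_e$, some $X^nz_1$ has a pole.*

The leading-order balance in Lemma 7 is of the kind used in Painlevé analysis (Goriely, 2001). Eq. (3) is what excludes all other balances. The next lemma produces singularities. Its proof selects an optimal direction to infinity, in the spirit of Kempf (1978).

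**Lemma 8.** *Let $L_0$ be a field with $\mathbb C\subseteq L_0\subseteq L$ that is stable under $X$. If $U$ is not algebraic over $L_0$, then $L$ has a transversal divisor with $\deg z\ne0$ on which every nonzero element of $L_0$ has degree zero.*

Lemmas 7 and 8 show that the energy is algebraic over $L_1$. The energy, together with $z_1$, controls the phases in turn, even on invariant hypersurfaces.

**Lemma 9.** *Let $Y$ be $\mathbb T$ or an irreducible invariant hypersurface of $\mathbb T$. Let $\Bbbk\subseteq\overline{\mathbb C(Y)}$ be an algebraically closed field that is stable under $X$ and contains $\mathbb C$, $z_1$, and $U$. Then $\Bbbk=\overline{\mathbb C(Y)}$.*

Two networks with the same signal are therefore related by a multivalued algebraic map. The following theorem identifies this map.

**Theorem 10.** *Let $N'\le N$. Let $Z\subseteq\mathbb T\times\mathbb T'$ be an irreducible subvariety that is invariant under the joint flow, has Zariski dense image in $\mathbb T$, and satisfies $z_1=z_1'$. Then $Z$ is the graph of an equivalence.*

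### 4.1 Comparison to the multiparameter eigenvalue problem

With one Fourier component, the equation of Hashimoto et al. (2022) has the form $K^{\Delta t}z=\lambda Az$. Regarded as a linear model, it cannot be identified from $z_1$. For any invertible $S$ with first row $\mathbf e_1^{\mathsf T}$, the pair $(SAS^{-1},Sz)$ has the same first component as $(A,z)$. Theorem 2 uses information that this linear model discards.

### 4.2 Comparison to the linearized phase model

Replace $\sin$ by the identity in (1), and take a common frequency $\omega_1$. Consider the complete graph on $N\geq 3$ nodes, the star on $N$ nodes observed at its center, and a single edge of weight $N/2$. All three produce exactly the phases

$$
\theta_1(t)=\omega_1t+c_0+c_1\mathrm e^{-Nt}.
$$

By Corollary 3, the nonlinear model separates them for almost every initial state, however close to synchrony.

## 5 Examples

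### 5.1 Two oscillators

For $N=2$, the instantaneous frequency $v=d\theta_1/dt$ satisfies

$$
(dv/dt)^2=\big(a_{1,2}^2-(v-\omega_1)^2\big)(\omega_1+\omega_2-2v)^2.
$$

If $v$ is not constant, the signal determines this quartic. Its roots give $\omega_1$, $\omega_2$, and $|a_{1,2}|$.

### 5.2 Identical oscillators

The path with weights $1$ and $2$ has nonzero Laplacian eigenvalues $3\pm\sqrt3$, so Theorem 4 applies to almost every transient. On the unweighted complete graph with $N\ge4$, the cross-ratios of the $z_i$ are conserved (Watanabe and Strogatz, 1994), and no solution is free. Theorem 2 and Corollary 3 still apply.

### 5.3 Necessity of the assumptions

Some initial states must be excluded, since the synchronized state of identical oscillators gives the same signal on every graph. The inequality $N'\le N$ is also needed. Two copies of $\mathcal N$, joined at corresponding nodes and started in the same state, reproduce any signal of $\mathcal N$. Finally, symmetry cannot simply be dropped, since a hidden oscillator that drives no other oscillator is invisible.

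## 6 Conclusion

We showed that the phase of one oscillator determines all mutual interactions of a connected Kuramoto network, because each edge leaves its own branch point in that phase. The result concerns exact data, and we give no stability bound under noise. We leave open the extension to several Fourier components or to phase lags. We also leave open whether the exceptional set in Theorem 2 can always be chosen independently of $\mathcal N'$.

# Appendix

## A Degrees on function fields

We collect standard facts from valuation theory. A *degree* is the negative of a real valuation that is trivial on $\mathbb C$. We use repeatedly that derivations extend uniquely to algebraic extensions.

### A.1 Expansions

Let $\Bbbk\supseteq\mathbb C$ be algebraically closed, and let $F$ be a finite extension of the rational function field $\Bbbk(x_1,\dots,x_d)$. Put $\nabla_x=(x_j\,\partial/\partial x_j)_j$.

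The *Gauss degree of weight* $\xi\in\mathbb R^d$ assigns to a Laurent polynomial the maximum of $\langle m,\xi\rangle$ over its exponents $m$. We write $\operatorname{in}_\xi$ for the sum of the terms that attain this maximum. The extensions of the Gauss degree to $F$ are the *monomial degrees of weight $\xi$*.

Fix a total group order on $\mathbb Q^d$. The series $\sum c_mx^m$ over $\Bbbk$ in which every nonempty set of occurring exponents has a largest element form an algebraically closed field (MacLane, 1939). An *expansion* is a choice of order together with an embedding of $F$ into this field over $\Bbbk(x)$. We write $\mu(f)$ for the largest exponent of $f$. In an expansion, $O(1)$ and $o(1)$ mean $\mu\preceq0$ and $\mu\prec0$.

An order *refines* $\xi$ if $\langle m,\xi\rangle>0$ implies $m\succ0$. For any such order, the monomial degrees of weight $\xi$ are exactly the functions $\langle\mu(\cdot),\xi\rangle$ obtained from the different embeddings. This follows from the conjugacy of extensions of a valuation.

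**(E1)** The components of $\nabla_x$ act termwise in every expansion. So does every derivation that preserves $\Bbbk$ and annihilates the $x_j$. Indeed, this holds on $\Bbbk[x^{\pm1}]$, and hence on $F$. Therefore these derivations increase neither $\mu$ nor any monomial degree. Moreover, $\nabla_xf/f=\mu(f)+o(1)$ in an expansion, and $\langle\xi,\nabla_xf\rangle/f=\deg f+o(1)$ for a monomial degree of weight $\xi$.

**(E2)** Let $f\neq0$ be integral over $\Bbbk[x^{\pm1}]$, with minimal polynomial $T^n+b_1T^{n-1}+\dots+b_n$. Let $P(f)$ be the convex hull of the points $m/j$, where $m$ is an exponent of the Laurent polynomial $b_j$. By the Newton polygon, the largest value of $\mu(f)$ for a given order is the largest vertex of $P(f)$. Hence the largest monomial degree of $f$ of weight $\xi$ is $\max_{m\in P(f)}\langle m,\xi\rangle$. In particular, if $f=O(1)$ in every expansion, then $f\in\Bbbk$.

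**(E3)** Let $F=\Bbbk(z_1,\dots,z_N)$, where the $z_i$ are nonzero and may be algebraically dependent. Let $x$ be a transcendence basis consisting of monomials in $z$. Put

$$
B_{i,j}=\frac{x_j}{z_i}\frac{\partial z_i}{\partial x_j},\qquad G=B^{\mathsf T}B.
$$

In an expansion, $B=B_0+o(1)$, where the rational matrix $B_0$ has rows $\mu(z_i)$. It has rank $d$ because the $x_j$ are monomials in $z$. Thus $\det G$ has the nonzero constant $\det B_0^{\mathsf T}B_0$ as its leading term. It follows that $G$ is invertible, and that $B$ and $G^{-1}$ are $O(1)$ in every expansion and for every monomial degree.

We can choose $x$ so that $\Bbbk[z^{\pm1}]$ is integral over $\Bbbk[x^{\pm1}]$. Given a Laurent relation among the $z_i$, a monomial change of coordinates turns its highest and lowest coefficients in the last variable into monomials. That variable and its inverse are then integral over the Laurent ring of the others, and we repeat.

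**(E4)** In the setting of (E3), let $X$ be a derivation of $F$ that preserves $\Bbbk$ and satisfies (2). Write $X=X_0+\langle q,\nabla_x\rangle$ with $q_j=Xx_j/x_j$, and put $b_i=X_0z_i/z_i$. By (E1), $b=O(1)$. The chain rule gives $p=b+Bq$ and $\nabla_xU=B^{\mathsf T}(p-\nu)$. Hence, in every expansion and for every monomial degree,

$$
q=G^{-1}\nabla_xU+O(1),\qquad p=Bq+O(1). \tag{5}
$$

### A.2 Divisors

A nontrivial discrete degree on a function field of transcendence degree $d$, with residue field of transcendence degree $d-1$, comes from a divisor. By resolution of singularities, this divisor and the zeros and poles of finitely many functions can be placed in a simple normal crossing divisor on a smooth projective model (Kollár and Mori, 1998, Theorem 0.2 and Lemma 2.45). At a general point of a divisor, a finite field extension has the analytic form $(s,y)\mapsto(s^b,y)$.

A divisor is transversal if there is an element $g$ of positive degree such that

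$$
Xf/f=g\,(\deg f+o(1))\qquad\text{for all } f\neq0. \tag{6}
$$

Indeed, (6) shows that $X/(gs)$ is holomorphic and crosses $\{s=0\}$ at a general point. The flow-box theorem gives coordinates $y$ with $Xy=0$. Then $t=\int_0^s ds/(Xs)$ is a unit times $s^r$, where $r$ is the pole order of $g$, and we absorb the unit into $s$.

A vector field is *tangent* to a divisor if, at a general point, it is a holomorphic combination of $s\,\partial/\partial s$ and the $\partial/\partial y_j$. If $X$ is tangent, then $Xf/f=O(1)$ for all $f\ne0$. The local form above shows that tangency and transversality pass to the divisors of a finite extension. If an irreducible hypersurface of $\mathbb T$ is invariant, then $X$ is tangent to it. Otherwise it is transversal with $r=1$.

## B Proofs

We prove the statements in the order in which they appear. Lemmas 7–9 use only Section 2.2 and Appendix A. Theorem 1 uses these lemmas, and Theorem 10 uses Theorem 1. The case $N=1$ is trivial, so we assume $N\ge2$. By connectedness,

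$$
\max_{e\in\mathcal E}\langle e,w\rangle>0\quad\text{unless } w\in\mathbb R\mathbf 1,\qquad \mathbf 1=(1,\dots,1). \tag{7}
$$

### Proof of Theorem 1

Suppose that $U$ is not algebraic over $L_1$. Lemma 8 gives a divisor on which no $X^nz_1$ has a pole. By Lemma 7(2), it is some $D_e$, which contradicts Lemma 7(3). Thus $U\in\overline{L_1}$, and Lemma 9 with $Y=\mathbb T$ gives $L\subseteq\overline{L_1}$.

If some $X^nz_1$ is algebraic over the lower derivatives, then so are all the higher ones. Hence $L_1$ has transcendence degree $N$ exactly when $z_1,\dots,X^{N-1}z_1$ are algebraically independent. ∎

### Proof of Theorem 2

The equations $X^nz_1=X'^{\,n}z_1'$, $n\ge0$, define an algebraic subset of $\mathbb T\times\mathbb T'$. It contains every pair of initial states with equal signals. It is invariant under the joint flow, and so is each of its finitely many irreducible components.

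By Theorem 10, the components with dense image in $\mathbb T$ are graphs of equivalences. The other components project into the zero set of a nonzero Laurent polynomial. Its restriction to $|z_1|=\dots=|z_N|=1$ is the required $Q$. ∎

### Proof of Corollary 3

Call an initial state of $\mathcal N$ good if it avoids the zeros of $Q$ for every $\mathcal N'\in\mathfrak F$ with $N'\le N$. Almost every state is good. If good states of two members of $\mathfrak F$ have the same signal, apply Theorem 2 with the larger member as $\mathcal N$. The two networks and states are then equivalent, so the required map is well defined. ∎

### Proof of Theorem 4

Let $z'(t)$ be the competing solution, and let $Z$ be the Zariski closure of

$$
\{(cz(t),cz'(t)):|c|=1,\ t\in\mathbb R\}.
$$

This set is an analytic image of a connected manifold, so $Z$ is irreducible. It is a union of joint trajectories, so $Z$ is invariant. If a Laurent polynomial vanishes at all points $cz(t)$, each of its homogeneous components vanishes along $z(t)$, and is zero by freeness. Thus $Z$ has dense image in $\mathbb T$, and Theorem 10 applies. ∎

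### Proof of Proposition 5

For a finite set $I=\{f_1,\dots,f_r\}$ of monomials in the $z_k/z_1$, put $W_I=\det(X^{n-1}f_j)_{n,j=1}^r$. It is a Laurent polynomial in $z$ and a homogeneous polynomial in $(a,\omega)$. A solution is free if $W_I(z(0))\ne0$ for all $I$. There are countably many $I$, so it suffices to show that no $W_I$ vanishes identically in $z$. This holds as soon as one free solution exists, since linearly independent analytic functions have a nonzero Wronskian.

(1) In the relative phases, synchrony is an equilibrium with eigenvalues $-\lambda_j<0$, and there is no relation $\lambda_i=\sum n_j\lambda_j$ with integers $n_j\geq0$ and $\sum n_j\geq2$. By Poincaré's linearization theorem (Arnold, 1988), there are analytic coordinates in which $dy_j/dt=-\lambda_jy_j$. Take a small initial point with all $y_j\neq0$. Along its trajectory, a nonzero polynomial in the $z_k/z_1$ becomes an absolutely convergent series $\sum_n c_n\mathrm e^{-\langle n,\lambda\rangle t}$ for large $t$, with some $c_n\ne0$. The exponents are distinct and form a discrete set, so the sum is not identically zero. Hence this solution is free.

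(2) Put the weights $\varepsilon,\varepsilon^2,\dots,\varepsilon^{N-1}$ on a spanning tree and zero on the other edges. By the min–max principle, the nonzero Laplacian eigenvalues are comparable to these numbers as $\varepsilon\to0$. They are therefore simple and analytic for small $\varepsilon>0$, and no nontrivial integer combination of them vanishes identically. So case (1) applies for some $\varepsilon$. Hence $W_I|_{\omega=0}$ is a nonzero polynomial in $z^{\pm1}$ and the edge weights. It is the part of $W_I$ of highest degree in $a$. Thus, for every fixed $\omega$, the weights for which $W_I$ vanishes identically form a null set.

(3) The part of $W_I$ of highest degree in $\omega$ is $W_I|_{a=0}$. This is a monomial times the Vandermonde determinant of distinct linear forms in $\omega$, so it is nonzero. We conclude as in (2). ∎

### Proof of Proposition 6

For each $N'\le N$, the weights, frequencies, and initial phases form an analytic manifold of dimension at most $r$. Let $C$ be the open subset on which the signal is not identical to the given one. The points $(c,t_0,\dots,t_r)\in C\times\mathbb R^{r+1}$ for which the signals agree at every $t_j$ form an analytic set, and hence a countable union of analytic manifolds. The fibers over $C$ are countable, so these manifolds have dimension at most $r$. Their projections to $\mathbb R^{r+1}$ are null sets. ∎

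### Proof of Lemma 7

(1) Let $e=\mathbf e_i-\mathbf e_k$. On $D_e$,

$$
Xz_k=\frac{a_{i,k}\zeta}{2z_k}+O(1).
$$

The functions $X\zeta/\zeta=p_i+p_k$ and $p_l$ $(l\neq i,k)$ have at most simple poles, since $U_e$ cancels in $p_i+p_k$. Thus $z_kX$ is holomorphic and crosses $D_e$. As in Appendix A.2, $D_e$ is transversal with $r=2$.

(2) Put $w=\deg z\in\mathbb Q^N\setminus\{0\}$. By (4), $p=-(w+o(1))/t$. Therefore $XU=\langle p-\nu,p\rangle=(|w|^2+o(1))/t^2$. Integrating the series in $s$ gives

$$
U=-(|w|^2+o(1))/t.
$$

Write $\Omega=\gamma\,(dt/t)\wedge dy_1\wedge\dots\wedge dy_{N-1}$. Each $dz_i/z_i$ is a holomorphic combination of $dt/t$ and the $dy_j$, so $\deg\gamma\le0$. By (3),

$$
2U=X\log(\gamma/t)=-(1+\deg\gamma+o(1))/t.
$$

Comparing the two formulas gives $2|w|^2=1+\deg\gamma\le1$.

On the other hand, some $p_i$ has degree $1$. By (2), some edge $e$ then satisfies $\langle e,w\rangle\ge1$. Hence

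$$
1\le\langle e,w\rangle\le\sqrt2\,|w|\le1.
$$

It follows that $w=e/2$ and $\deg\gamma=0$. The latter says that the residue of $\Omega$ is nonzero. This residue is a multiple of $(d\zeta/\zeta)\wedge\bigwedge_{l\neq i,k}dz_l/z_l$, so $\zeta$ and these $z_l$ restrict to algebraically independent functions on the divisor. Thus the divisor lies over $D_e$.

(3) If $1\in\{i,k\}$, then $z_1$ or $Xz_1$ has degree $1/2$. Assume that $1\notin\{i,k\}$. Let $d(l)$ be the graph distance from $l$ to $\{i,k\}$. Along a trajectory through a general point of $D_e$, we have $t=s^2$ and $z_k=\beta s+\cdots$ with $\beta\ne0$. For $d(l)\ge1$, put

$$
\delta_l=\log\frac{z_l(s)}{z_l(-s)},\qquad\text{so that}\qquad \frac{d\delta_l}{dt}=p_l(s)-p_l(-s).
$$

In the coefficients below, $\zeta$ and $z_l$ are evaluated at $s=0$. If $d(l)=1$, then

$$
\delta_l=c_ls+\cdots,\qquad c_l=\frac2\beta\Big(a_{l,i}\frac{\zeta}{z_l}-a_{l,k}z_l\Big).
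$$

If $d(l)\ge2$, then

$$
\frac{d\delta_l}{dt}=\sum_m a_{l,m}\big(C_{l,m}+O(s)\big)(\delta_m-\delta_l),\qquad C_{l,m}=\frac12\Big(\frac{z_m}{z_l}+\frac{z_l}{z_m}\Big).
$$

By induction on $n$, we get $\delta_l=O(s^{2n-1})$ whenever $d(l)\ge n$. For $d(l)\geq2$, the coefficient $c_l$ of $s^{2d(l)-1}$ in $\delta_l$ then satisfies

$$
\big(d(l)-\tfrac12\big)c_l=\sum_{d(m)=d(l)-1}a_{l,m}C_{l,m}c_m.
$$

Let $n=d(1)$. We find that $\beta c_1$ is a nonzero constant times

$$
\sum\Big(a_{l_1,i}\frac{\zeta}{z_{l_1}}-a_{l_1,k}z_{l_1}\Big)\prod_{j=1}^{n-1}a_{l_j,l_{j+1}}C_{l_j,l_{j+1}},
$$

where the sum is over the paths $l_1,\dots,l_n=1$ with $d(l_j)=j$. Each summand contains a monomial in which $z_{l_1},\dots,z_{l_{n-1}}$ have exponents $\pm2$ with alternating signs and $z_{l_n}$ has exponent $\pm1$. This monomial arises from only one choice of terms in the product. It involves every vertex of the path, so it occurs in no other summand.

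Thus $c_1\ne0$ at a general point. The series of $z_1$ then contains $t^{n-1/2}$, and $X^nz_1$ has a pole. ∎

### Proof of Lemma 8

Let $\Bbbk=\overline{L_0}\subset\overline L$ and $F=\Bbbk(z)$, and let $d\geq1$ be the transcendence degree of $F$ over $\Bbbk$.

*An optimal direction.* Let $\Sigma\subset\mathbb R^{1+N}$ be the set of vectors $(\deg U,\deg z)$ of all degrees on $F$ that are trivial on $\Bbbk$. Take a smooth projective model over $\Bbbk$ on which the zeros and poles of $U,z_1,\dots,z_N$ lie in a simple normal crossing divisor. Each component defines a vector in $\Sigma$. The vector of any degree is a nonnegative combination of the vectors of the components through its center. Conversely, every nonnegative combination for components with a common point is attained by a weighted order of vanishing. Thus $\Sigma$ is a finite union of rational polyhedral cones.

Consider $\Phi(\rho,w)=\rho-\frac12|w|^2$ on $\Sigma$. Since $U\notin\Bbbk$, it has a pole, and rescaling shows that $\Phi$ takes positive values. Since $\rho\le\sqrt2\,|w|$ on $\Sigma$, the set $\{\Phi\ge0\}$ is compact. Hence $\Phi$ attains a positive maximum. On each cone this is a concave quadratic program with rational data, so there is a rational maximizer $(\rho,w)$. Optimality under scaling gives $\rho=|w|^2>0$.

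*A divisor in this direction.* Choose a basis $g_0,\dots,g_N$ of the lattice of monomials in $U,z_1,\dots,z_N$ such that $g_0$ has negative weight under $(\rho,w)$ and the others have weight zero. The normalization of $\Bbbk[g_0,g_1^{\pm1},\dots,g_N^{\pm1}]\subset F$ lies in the valuation ring of a maximizing degree. Therefore $g_0$ is not a unit of this normalization. Let $E$ be a component of its zero set.

After scaling, the degree of $E$ has the vector $(\rho,w)$. Its residue field has transcendence degree $d-1$ and is algebraic over the field generated by the residues of $g_1,\dots,g_N$.

Choose an integer $n>0$ with $nw\in\mathbb Z^N$, and put $f=U^nz^{-nw}$. It has degree zero on $E$. Take a normal crossing model as above that has $E$ as a component. If another component, with vector $(\rho_2,w_2)$, meets $E$, then $(\rho,w)+\varepsilon(\rho_2,w_2)\in\Sigma$ for $\varepsilon>0$. Maximality gives $\rho_2-\langle w,w_2\rangle\le0$, which says that $f$ has no pole along that component. Hence $f$ is regular on the projective variety $E$, and

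$$
f=c+o(1),\qquad c\in\Bbbk^*.
$$

Every weight-zero monomial in $U,z$ has a power that is a power of $f$ times a weight-zero monomial in $z$. We can therefore choose weight-zero monomials $x_2,\dots,x_d$ in $z$ whose residues are algebraically independent. Let $x_1$ be a monomial in $z$ of positive weight. Then the degree of $E$ is a monomial degree for $x$, of weight $\xi=\deg x$.

*Transversality.* By (E1), $\nabla_xf/f=o(1)$ and $w=B\xi+o(1)$. Therefore

$$
\nabla_xU/U=B^{\mathsf T}w+o(1)=G\xi+o(1).
$$

Since $\deg U>0$, Eq. (5) gives $q=U(\xi+o(1))$. By (E1) again, $Xh/h=U(\deg h+o(1))$ for every $h\in F^*$.

Finally, restrict the degree to $L$. Since $F/L$ is algebraic, the residue field of the restriction has transcendence degree $(N-d)+(d-1)=N-1$ over $\mathbb C$. We obtain a divisor of $L$. It satisfies (6), is trivial on $L_0$, and has $\deg z=w\neq0$. ∎

### Proof of Lemma 9

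We first prove the following claim.

*If $W$ is a nonempty partial sum of $U=\sum U_e$, then $W$ and $\langle\nabla W,\nabla W\rangle$ are nonzero and coprime in $\mathbb C[z^{\pm1}]$.*

For a generic weight, their initial terms are $U_e$ and $2U_e^2$, so they are nonzero. Suppose that a non-monomial $P$ divides both. Choose an edge of the Newton polytope of $P$ and a generic vector $\eta$ in its normal cone. Then $\operatorname{in}_\eta P$ is not a monomial and divides $\operatorname{in}_\eta W$. The cone has codimension one, so the exponents of $\operatorname{in}_\eta W$ are collinear. They also lie on a sphere, so $\operatorname{in}_\eta W=U_e+U_f$ with $e\ne f$. But

$$
\operatorname{in}_\eta\langle\nabla W,\nabla W\rangle=\langle U_ee+U_ff,\,U_ee+U_ff\rangle\equiv|e-f|^2U_e^2\pmod{U_e+U_f}.
$$

Thus $\operatorname{in}_\eta P$ divides a monomial. This contradiction proves the claim.

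Now regard $z$, $p$, and $U$ as functions on $Y$. Suppose that $F=\Bbbk(z)$ has transcendence degree $d\ge1$ over $\Bbbk$. Choose $x$ as in (E3), with $\Bbbk[z^{\pm1}]$ integral over $\Bbbk[x^{\pm1}]$. Since $\nabla_xU=0$, Eq. (5) gives $p=O(1)$ in every expansion. By (E2), $p\in\Bbbk^N$.

Fix $\xi\in\mathbb Q^d\setminus\{0\}$ and an expansion whose order refines $\xi$. The constant term of $B^{\mathsf T}(p-\nu)=\nabla_xU=0$ is $B_0^{\mathsf T}(p-\nu)=0$. Put $w=B_0\xi=\deg z$. It follows that the Laurent polynomial

$$
R=\langle w,p-\nu\rangle=\sum_{e\in\mathcal E}\langle e,w\rangle U_e
$$

vanishes on $Y$. We have $w\neq0$, and $w_1=0$ because $z_1\in\Bbbk$. By (7), $\rho=\max_e\langle e,w\rangle>0$. Thus $R$ is a nonzero polynomial, which is impossible if $Y=\mathbb T$.

Let $Y=\{P=0\}$ with $P$ irreducible. By invariance, $P$ divides both $R$ and $XR$. Let $W$ be the sum of the $U_e$ with $\langle e,w\rangle=\rho$. Then

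$$
\operatorname{in}_wR=\rho W,\qquad \operatorname{in}_wXR=\rho\langle\nabla W,\nabla W\rangle.
$$

By the claim, $\operatorname{in}_wP$ is a monomial. So exactly one term of $P(z)\in F$ has the largest degree, which contradicts $P(z)=0$. ∎

### Proof of Theorem 10

Write $X$ for the joint derivation of $\mathbb C(Z)$. This field contains $L$ and $L'=\mathbb C(z')$, and both contain $L_1$. By Theorem 1, $L_1$ has transcendence degree $N$. Hence $N'=N$, the $z_i'$ are algebraically independent, and $\mathbb C(Z)$ is finite over $L_1$. Let $F$ be its Galois closure over $L_1$. The two networks now play symmetric roles.

On a transversal divisor of $F$, Lemma 7 shows that $\deg z\ne0$ if and only if some $X^nz_1$ has a pole. The same is true of $z'$. Therefore

$$
\deg z\ne0\iff\deg z'\ne0\qquad\text{on every transversal divisor.} \tag{8}
$$

**Step 1: $U'-U$ is constant.** Let $\Pi$ and $\Pi'$ be the averages over $\operatorname{Gal}(F/L)$ and $\operatorname{Gal}(F/L')$. Put $g=\Pi U'-U\in L$. Write $\Omega'=J\Omega$ with $J\in F^*$. By (3), $XJ/J=2(U'-U)$. Thus

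$$
g=\frac1{2[F:L]}\,\frac{XJ_0}{J_0}, \tag{9}
$$

where $J_0\in L^*$ is the norm of $J$.

Let $H\subset\mathbb T$ be an irreducible hypersurface. If $H$ is invariant, then (9) shows that $g$ has no pole on $H$. If it is not, every divisor over $H$ is transversal with $\deg z=0$. By (8), $U'$ has no pole on these divisors, and again $g$ has no pole on $H$. Hence $g$ is a Laurent polynomial.

By (2), (9), and (E1), the Gauss degree of $g$ of any weight $\xi$ is at most $\max_e\langle e,\xi\rangle$. So the exponents of $g$ lie in the convex hull of $\mathcal E$. A nonzero lattice point of this hull has coordinate sum zero, and hence norm at least $\sqrt2$. It must therefore belong to $\mathcal E$.

On every divisor over $D_e$, Lemma 7(2) and (8) give $\deg(U'-U)<1$. Thus $\deg g<1$ on $D_e$. The degree of $D_e$ is the Gauss degree of weight $e/2$, for which $z^e$ has degree $1$. So $z^e$ does not occur in $g$. Hence $g$ is constant, and by symmetry so is $\Pi'U-U'$.

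The conjugates of the classes $[U]$ and $[U']$ span a finite-dimensional subspace of the quotient vector space $F/\mathbb C$. Give it a Hermitian inner product that is invariant under $\operatorname{Gal}(F/L_1)$. Then $\Pi$ and $\Pi'$ are orthogonal projections, with $\Pi[U']=[U]$ and $\Pi'[U]=[U']$. The two classes have equal norms, and so $[U']=\Pi[U']=[U]$.

**Step 2: the $z_i'^{\pm1}$ are integral over $\mathbb C[z^{\pm1}]$.** It suffices to show that $w'=\deg z'$ is zero on every divisor of $F$ over an irreducible hypersurface $H\subset\mathbb T$. By (8), we may assume that $H$ is invariant. Then $X$ is tangent to the divisor, so $p'=O(1)$. By Step 1, $U'=O(1)$.

Let $\kappa$ be the residue field, which is finite over $\mathbb C(H)$, and denote residues by bars. Choose local coordinates $s,y_j\in F$ at the generic point of the divisor. If $f=s^nf_0$ with $\deg f_0=0$, write $\hat f=\bar f_0\hat s^{\,n}\in\kappa(\hat s)$ for its leading term, where $\hat s$ is an indeterminate.

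Every tangent derivation $D$ induces a derivation $\hat D$ of $\kappa(\hat s)$ with $\hat D\hat f/\hat f=\overline{Df/f}$. The derivations induced by $s\,\partial/\partial s$ and the $\partial/\partial y_j$ form a basis of the derivations of $\kappa(\hat s)$ over $\mathbb C$. Taking residues in (2) therefore gives

$$
\hat X\hat z_i'=\bar p_i'\,\hat z_i',\qquad d\bar U'=\sum_i(\bar p_i'-\nu_i')\frac{d\hat z_i'}{\hat z_i'}. \tag{10}
$$

Let $M$ be the algebraic closure of $\mathbb C(\hat z')$ in $\overline{\kappa(\hat s)}$. The second identity shows that $\bar U'\in M$. Apply (E3) to $\mathbb C(\hat z')$ over $\mathbb C$, and put $q_j=\hat Xx_j/x_j$. By (10), $\bar p'=Bq$ and $\nabla_x\bar U'=B^{\mathsf T}(\bar p'-\nu')$. Hence

$$
q=G^{-1}\big(\nabla_x\bar U'+B^{\mathsf T}\nu'\big)
$$

has its entries in $M$. So $M$ is stable under $\hat X$.

The field $M\cap\overline\kappa$ is algebraically closed and stable under $\hat X$. It contains the restrictions of $z_1=z_1'$ and of $U$ to $H$. Lemma 9 gives $\overline\kappa\subseteq M$.

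Suppose that $w'\neq0$. Then $\hat s\in M$ as well, so the $N$ elements $\hat z_i'$ are algebraically independent. The leading terms of $U'=\sum_{e\in\mathcal E'} U'_e$ cannot cancel, and $\deg U'=\max_{e\in\mathcal E'}\langle e,w'\rangle$. Since $w_1'=0$, this is positive by (7). This contradicts $U'=O(1)$.

**Step 3: $|\deg z'|\le|\xi|$ for every monomial degree of $F$ over $\mathbb C(z)$ of weight $\xi$.** In this step, let $B$ be the matrix with rows $\nabla z_i'/z_i'$. In an expansion, $B=\Lambda+o(1)$, where $\Lambda$ has rows $\mu(z'_i)$. If the order refines $\xi$, then $\deg z'=\Lambda\xi$. Only finitely many matrices $\Lambda$ occur. Indeed, $\mu(z_i')$ is a slope $(m-\tilde m)/(j-\tilde\jmath)$ determined by two terms of the minimal polynomial of $z_i'$.

We have $p'=Bp$. Step 1 gives $\nabla U=\nabla U'$, that is, $p-\nu=B^{\mathsf T}(Bp-\nu')$. If $e$ is the largest element of $\mathcal E$ in the order, then $e\succ0$ and $p=U_e(e+o(1))$. Therefore

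$$
\Lambda^{\mathsf T}\Lambda e=e. \tag{11}
$$

The rotation fields $\sum z_i\,\partial/\partial z_i$ and $\sum z_i'\,\partial/\partial z'_i$ both commute with $X$ and send $z_1$ to itself. They agree on $L_1$, and hence on $F$. This gives $B\mathbf 1=\mathbf 1$, and so $\Lambda\mathbf 1=\mathbf 1$.

Let $\lambda<\infty$ be the supremum of $|\Lambda\xi|/|\xi|$ over all $\xi\neq0$ and all expansions that refine $\xi$. By Step 2, we can apply (E2) to $z'^{\,n}$ for $n\in\mathbb Z^N\setminus\{0\}$. Let $m(n)$ be a point of $P(z'^{\,n})$ of largest norm. Since $\deg z'^{\,n}=\langle n,\Lambda\xi\rangle$, (E2) gives

$$
\lambda=\sup_n|m(n)|/|n|.
$$

The point $m=m(n)$ is the only maximizer of $\langle\cdot,m\rangle$ on $P(z'^{\,n})$. So there is an expansion refining $m$ in which $\Lambda^{\mathsf T}n=\mu(z'^{\,n})=m$. In this expansion, $|\Lambda m|\le\lambda|m|$, and the edge $e$ in (11) maximizes $\langle\cdot,m\rangle$ on $\mathcal E$.

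Take a sequence of $n$ that approaches the supremum, and divide $n$ and $m$ by $|n|$. Pass to a convergent subsequence on which $\Lambda$ and $e$ are constant. In the limit,

$$
|n|=1,\qquad m=\Lambda^{\mathsf T}n,\qquad |m|=\lambda,\qquad |\Lambda m|\le\lambda^2=\langle n,\Lambda m\rangle.
$$

Hence $\Lambda m=\lambda^2n$ and $\Lambda^{\mathsf T}\Lambda m=\lambda^2m$. If $\lambda>1$, then (11) forces $\langle e,m\rangle=0$. By (7), $m\in\mathbb R\mathbf 1$, so $\Lambda m=m$ and $\lambda^2=\lambda$. This contradiction shows that $\lambda\le1$.

**Step 4: matching the oscillators.** Suppose that, after an equivalence is applied to $\mathcal N'$, we have $z'_i=z_i$ for all $i$ in a proper subset $S\ni1$ of the nodes. This holds for $S=\{1\}$. We show that $S$ can be enlarged.

Let $i\in S$ and $\xi=\pm\mathbf e_i$. Then $|\deg z_i'|=1=|\xi|$, so Step 3 forces $\deg z_j'=0$ for every $j\notin S$. By (E2), the minimal polynomial of $z'_j$ over $L$ does not involve $z_i$. Thus all $z_j'$ with $j\notin S$ lie in the algebraic closure $F_0$ of $\mathbb C(z_l:l\notin S)$ in $F$. The variables $z_i$, $i\in S$, are algebraically independent over $F_0$.

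By connectedness, there are $i\in S$ and $j\notin S$ with $\alpha=a'_{j,i}\ne0$. Put $\varphi=z_j'$. Both sides of

$$
\sum_{l\notin S}p_lz_l\frac{\partial\varphi}{\partial z_l}=p_j'\varphi
$$

are Laurent polynomials over $F_0$ in the variables indexed by $S$. Comparing the coefficients of $z_i$ and $z_i^{-1}$ gives

$$
\sum_{l\notin S}a_{l,i}\frac{\partial\varphi}{\partial z_l}=\alpha,\qquad
\sum_{l\notin S}a_{l,i}z_l^2\frac{\partial\varphi}{\partial z_l}=\alpha\varphi^2. \tag{12}
$$

Let $D=\sum_{l\notin S}a_{l,i}\,\partial/\partial z_l$. All conjugates $\varphi_1,\dots,\varphi_n$ of $\varphi$ over $L$ satisfy $D\varphi_r=\alpha$. By Step 2, their product is a unit $c\prod_{l\notin S}z_l^{m_l}$ of the Laurent ring. Applying the ring homomorphism $\exp(\tau D):F\to F[[\tau]]$ yields

$$
\prod_{r=1}^n(\varphi_r+\alpha\tau)=c\prod_{l\notin S}(z_l+a_{l,i}\tau)^{m_l}.
$$

This is an identity of rational functions of $\tau$. The left side vanishes at $\tau=-\varphi/\alpha$. Hence $\varphi=(\alpha/a_{l,i})z_l$ for some $l\notin S$ with $a_{l,i}\neq0$. The second equation in (12) now gives $\alpha^2=a_{l,i}^2$. Thus $z_j'=\pm z_l$, and a further equivalence lets us add $l$ to $S$.

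By induction, we reach $z'=z$. Then $p'=p$, so $a'=a$ and $\omega'=\omega$. The variety $Z$ lies in the diagonal and has dimension $N$, so it is the diagonal. Undoing the equivalences completes the proof. ∎
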